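# Time Sharing in Stable Marriage Problems: Hardness, a (1+1/T)-Approximation and a Tractable Two-Round Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over stable marriages can be fairer than any single stable marriage. We study how much of this gain remains with a schedule of $T$ stable marriages, evaluated by a Generalized Gini Index (GGI) of the agents' total disutilities. With fixed preferences, every lottery can be replaced by a schedule that multiplies each agent's average disutility by at most $1+1/T$, whatever the size of the market. This factor is tight, and it yields a polynomial time $(1+1/T)$-approximation of the best schedule. For every fixed $T\ge10$, any smaller constant ratio is Unique-Games-hard. For every fixed $T\ge3$, any constant ratio below $1+1/(T+2)$ is NP-hard. For $T\le2$ there is a polynomial time approximation scheme, even if preferences change between rounds. With changing preferences and any fixed $T\ge3$, ratio 2 is achievable and any smaller constant ratio is Unique-Games-hard.

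## 1 Introduction

The algorithm of Gale and Shapley [1962] returns the stable marriage that is best for one side of the market and worst for the other. Many criteria have been proposed for choosing a fairer one. Gilbert and Spanjaard [2018] minimize a *Generalized Gini Index* [Weymark, 1981] of the agents' disutilities. This is a weighted sum that gives the largest weights to the least satisfied agents. They prove that the problem is NP-hard and give a 2-approximation algorithm. In their conclusion, they observe that an optimal *lottery* over stable marriages can be found in polynomial time, and they propose the randomized problem for further study.

A lottery is only fair in expectation. When the same agents are matched several times, as with interns and hospital wards, fairness can be realized by alternating between stable marriages. The number $T$ of rounds is then typically much smaller than the number of agents.

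**Example 1.** There are six men and six women. For $i=4,5,6$, agents $m_i$ and $w_i$ rank each other first. The other lists are:

$$
\begin{array}{ll}
m_1: 1\succ4\succ5\succ2\succ3\succ6 \qquad& w_1: 2\succ4\succ5\succ3\succ1\succ6\\
m_2: 2\succ3\succ4\succ5\succ6\succ1 & w_2: 3\succ1\succ4\succ5\succ6\succ2\\
m_3: 3\succ1\succ2\succ4\succ5\succ6 & w_3: 1\succ2\succ3\succ4\succ5\succ6
\end{array}
$$

Leaving out the three fixed couples, the stable marriages are:

| marriage | partners of $m_1,m_2,m_3$ | men's ranks | women's ranks |
|---|---|---|---|
| $\mathbf x^0$ | $w_1,w_2,w_3$ | $(1,1,1)$ | $(5,6,3)$ |
| $\mathbf x^1$ | $w_2,w_3,w_1$ | $(4,2,2)$ | $(4,2,2)$ |
| $\mathbf x^2$ | $w_3,w_1,w_2$ | $(5,6,3)$ | $(1,1,1)$ |

Suppose that we minimize the worst average rank. The optimum is $4$ with one round ($\mathbf x^1$), $7/2$ with two rounds ($\mathbf x^0,\mathbf x^2$) and $10/3$ with three rounds ($\mathbf x^0,\mathbf x^1,\mathbf x^2$). The best lottery has probabilities $(2/5,1/5,2/5)$ and value $16/5$.

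Two questions arise. How many rounds are needed to approach the best lottery? How well can the best $T$-round schedule be computed?

We show that $T$ rounds lose a factor of at most $1+1/T$ for each agent, and that this is tight. Hence $\lceil1/\varepsilon\rceil$ stable marriages are as fair as any lottery up to a factor $1+\varepsilon$, in a market of any size. If the horizon $T$ is not known in advance, the factor becomes $1+O(\log T/T)$, and the logarithm cannot be avoided.

Our main result is that, for $T\ge10$ and under the Unique Games Conjecture, the same factor $1+1/T$ is exactly the best ratio achievable in polynomial time. The table summarizes the computational results. Here PTAS stands for polynomial time approximation scheme and UG for Unique Games. The lower bounds concern constant ratios and hold for each fixed $T$, even when disutilities are ranks.

| rounds | fixed preferences | changing preferences |
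|---|---|---|
| $T\le2$ | PTAS | PTAS |
| $3\le T\le9$ | ratio $1+\frac1T$; NP-hard below $1+\frac1{T+2}$ | ratio 2; UG-hard below 2 |
| $T\ge10$ | ratio $1+\frac1T$; UG-hard below $1+\frac1T$ | ratio 2; UG-hard below 2 |

The ratio 2 of Gilbert and Spanjaard can thus be improved for one or two different markets, while it is UG-hard to improve from three markets on. A proof of the Unique Games Conjecture has recently been released as a preprint [OpenAI, 2026]. Granting it, "UG-hard" reads "NP-hard" throughout. We keep the assumption explicit.

Fairness over time has been studied for matchings without stability constraints [Gollapudi et al., 2020; Caragiannis and Narang, 2024]. The closest work is that of Lim et al. [2025], who repeatedly assign items so as to maximize the smallest total utility. Their problem is APX-hard from two rounds on, and their additive guarantees grow with the number of items. Among stable matchings, Fleiner et al. [2024] find several disjoint ones of minimum total cost, and Sheng and Yokoi [2026] minimize the utility gap in a single one. Our rounding extends that of Gilbert and Spanjaard and uses the threshold decomposition of Teo and Sethuraman [1998]. Other borrowed techniques are credited where they are used.

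Section 2 defines the problem. Section 3 proves the hardness results. Section 4 gives the approximation algorithm and compares schedules with lotteries. Section 5 treats the case of two rounds.

## 2 The $T$-round GGI Stable Marriage Problem

There are $n$ men and $n$ women, hence $N=2n$ agents. Each agent strictly ranks the whole opposite side. A perfect matching is a *stable marriage* if no man and woman prefer each other to their partners. Given an increasing function $d:\{1,\dots,n\}\to\mathbb Q_{\ge0}$, the disutility $d(a,\mathbf x)$ of agent $a$ in marriage $\mathbf x$ is the value of $d$ at the rank of $a$'s partner.

For rational weights $\lambda_1\ge\dots\ge\lambda_N\ge0$, let
$$\mathrm{GGI}_\lambda(\mathbf D)=\sum_{i=1}^N\lambda_iD^\downarrow_i,$$
where $\mathbf D^\downarrow$ is $\mathbf D$ sorted in nonincreasing order. This function is monotone and positively homogeneous. When the first $k$ weights are 1 and the others are 0, it is the sum $\mathrm{Top}_k$ of the $k$ largest components. The *egalitarian* criterion is $\mathrm{Top}_1$.

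> **$T$-round GGI Stable Marriage ($T$-GGISM)**
> *INSTANCE:* Preference lists, weights $\lambda$ and a disutility function $d$.
> *SOLUTION:* A *schedule*, that is, a sequence $(\mathbf x_1,\dots,\mathbf x_T)$ of stable marriages, with repetitions allowed.
> *MEASURE:* $\mathrm{GGI}_\lambda(\mathbf D)$, where $D(a)=\sum_{t}d(a,\mathbf x_t)$ (to minimize).

In the variant with *changing preferences*, each round has its own lists, all known in advance. They determine stability and ranks in that round. Unless stated otherwise, preferences are fixed.

We use three classical facts [Irving and Leather, 1986; Gusfield and Irving, 1989]. A subset of a poset is *closed* if it contains the predecessors of its elements.

**(F1)** The stable marriages $\mathbf x_R$ correspond bijectively to the closed subsets $R$ of the *rotation poset* $P$. The poset and the correspondence are computable in polynomial time.

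**(F2)** The rotations involving an agent form a chain. Each rotation makes its men worse off and its women better off. Hence there are numbers $\omega_a(\rho)\ge0$, equal to zero outside the chain of $a$, such that for every man $m$ and woman $w$,
$$d(m,\mathbf x_R)=d(m,\mathbf x_\emptyset)+\sum_{\rho\in R}\omega_m(\rho),\qquad d(w,\mathbf x_R)=d(w,\mathbf x_P)+\sum_{\rho\notin R}\omega_w(\rho).$$

**(F3)** If $m$ and $w$ are matched in some stable marriage, then no stable marriage gives both of them strictly better partners.

A *fractional solution* is a vector $y\in[0,1]^P$ with $y(\rho')\le y(\rho)$ whenever $\rho<\rho'$. Its disutilities are
$$\hat d(m,y)=d(m,\mathbf x_\emptyset)+\sum_\rho\omega_m(\rho)y(\rho),\qquad \hat d(w,y)=d(w,\mathbf x_P)+\sum_\rho\omega_w(\rho)(1-y(\rho)).$$

A lottery defines the fractional solution $y(\rho)=\Pr[\rho\in R]$, and $\hat d$ gives its expected disutilities. Conversely, let $\mathbf x(y,\theta)$ be the marriage of the closed set $\{\rho:y(\rho)\ge\theta\}$. Drawing $\theta$ uniformly in $[0,1]$ gives a lottery that realizes $y$.

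The value of the best lottery is therefore $\mathrm{LP}=\min_y\mathrm{GGI}_\lambda(\hat{\mathbf d}(y))$. It is computable by linear programming [Ogryczak and Śliwiński, 2003; Gilbert and Spanjaard, 2018]. A schedule defines a uniform lottery, so the optimal value $\mathrm{OPT}_T$ of $T$-GGISM satisfies
$$T\cdot\mathrm{LP}\le\mathrm{OPT}_T.\tag{1}$$

## 3 Complexity of the $T$-GGISM Problem

A *unique game* is a bipartite multigraph $(U,U',E)$ with a permutation $\pi_e$ of $\{1,\dots,Q\}$ on each edge. A labelling of the vertices satisfies $e=(u,u')$ if $\mathrm{lab}(u)=\pi_e(\mathrm{lab}(u'))$. The value of the game is the largest fraction of edges that can be satisfied. We may assume that all vertices of $U$ have the same degree [Khot and Regev, 2008].

A problem is *UG-hard* if, for some $\zeta>0$ and every fixed $Q$, distinguishing value at least $1-\zeta$ from value at most $\zeta$ reduces to it in polynomial time. Under the Unique Games Conjecture [Khot, 2002], such a problem is NP-hard.

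The three theorems below hold with $d(i)=i$ and for every constant $\varepsilon>0$.

**Theorem 1.** *For every fixed $T\ge3$, it is NP-hard to approximate $T$-GGISM within $1+\frac1{T+2}-\varepsilon$, even for the egalitarian criterion.*

**Theorem 2.** *For every fixed $T\ge10$, it is UG-hard to approximate $T$-GGISM within $1+\frac1T-\varepsilon$, even with weights in $\{0,1\}$.*

**Theorem 3.** *For every fixed $T\ge3$, it is UG-hard to approximate $T$-GGISM with changing preferences within $2-\varepsilon$, even with weights in $\{0,1\}$.*

### Building preference lists

We first give a tool for prescribing both the stable marriages and the ranks. It follows the realization of posets by Irving and Leather [1986], with fictitious couples used as by Gilbert and Spanjaard.

A *blueprint* consists of the following data.

- An ordered list of *blocks*. Block $b$ has a length $L_b\ge1$, *steps* $(b,1),\dots,(b,L_b)$, and $L_b+1$ agents of each sex.
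- *Requirements* of the form "$(b,i)$ requires $(b',i')$", where $b'$ comes before $b$. There is at most one requirement per pair of blocks.
- For each agent, a nonnegative integer *penalty* on each step of his or her block. Unspecified penalties are zero.

A *state* gives each block a level $\ell_b\in\{0,\dots,L_b\}$. Step $(b,i)$ is *taken* if $\ell_b\ge i$, and every step required by a taken step must be taken. A man pays his penalties on the taken steps, and a woman pays hers on the steps not taken. Let $n_0=\sum_b(L_b+1)$.

**Lemma 1.** *In time polynomial in $n_0$ and the sum of the penalties, one can build an instance whose stable marriages correspond bijectively to the states. An agent who pays $p$ has a partner of rank between $p+1$ and $p+n_0$. All additional agents get their first choice.*

*Proof.* In a block of length $L$, call the agents $m_0,\dots,m_L$ and $w_0,\dots,w_L$, with indices modulo $L+1$. The pair $(m_i,w_{i+\ell})$ has *level* $\ell$. Men rank the women of their block by increasing level. Women rank the men of their block by decreasing level.

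If $(b,i)$ requires $(b',i')$, the man $m_0$ of $b$ and the woman $w_0$ of $b'$ form a *cross pair*. He inserts her between his partners of levels $i-1$ and $i$. She inserts him between her partners of levels $i'$ and $i'-1$.

Add enough fictitious couples whose members rank each other first. An agent with penalty $p$ on step $i$ inserts $p$ fictitious agents, not yet in the list, between the partners of levels $i-1$ and $i$. All missing names are appended at the ends of the lists.

Fictitious couples are matched in every stable marriage, and their members then belong to no blocking pair. Suppose each block is matched at a single level. Then only cross pairs can block. The cross pair above blocks exactly when $(b,i)$ is taken and $(b',i')$ is not. So this matching is stable exactly when the levels form a state, and its ranks are as claimed.

It remains to exclude other stable marriages. For the cross pair above, put $b'$ and all earlier blocks at their top level, and the other blocks at level 0. This is a state, and both members of the pair prefer their partners in it to each other. Any other pair from different blocks has this property in every state. By (F3), every stable marriage matches each block internally.

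Let $\ell$ be the largest level used in a block, say by $m_i$, and assume $\ell\ge1$. Then $m_i$ prefers $w_{i+\ell-1}$ to his partner. By stability she is matched at a level above $\ell-1$, hence at level $\ell$, with $m_{i-1}$. Repeating this argument shows that the whole block is at level $\ell$. ∎

### Encoding constraints

Fix $T\ge3$ and write $q=T+1$. Consider variables $v$, each with a *type* $j(v)\in\{1,\dots,T\}$, and assignments $z_v\in\{0,\dots,T\}$. A variable is *high* if $z_v\ge j(v)$ and *low* otherwise. An assignment is *regular* if $z_v\in\{j(v)-1,j(v)\}$ for all $v$.

A *test* consists of a set $S$ of variables with distinct types and an integer $C\in\{1,\dots,T^2\}$. It is either male or female. Its *load* is
$$\frac1C\sum_{v\in S}z_v\quad\text{(male test)},\qquad\frac1C\sum_{v\in S}(T-z_v)\quad\text{(female test)}.$$

**Lemma 2.** *Fix $\delta>0$. From a list of tests one can build, in polynomial time, an instance with $d(i)=i$, a positive integer $K$, and a distinct witness agent for each test, such that:*

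*(a) every schedule yields an assignment for which each witness has $D\ge K\cdot\mathrm{load}$;*

*(b) every regular assignment yields a schedule in which each witness has $D\le K(\mathrm{load}+\delta)$ and every other agent has $D\le K\delta$.*

*Proof.* Create a block of length 1 for each variable. For each test $(S,C)$, create a block of length $|S|$ whose steps correspond to the variables of $S$ by decreasing type.

For a male test, the step of each $v\in S$ requires the corresponding test step, and the witness is a man of the test block. For a female test, each test step requires the step of its variable, and the witness is a woman of the test block. Order the blocks as male tests, then variables, then female tests. Let $K$ be the least multiple of $(T^2)!$ that is at least $Tn_0/\delta$. Give each witness the penalty $K/C$ on every step, and apply Lemma 1.

For (a), let $z_v$ be the number of rounds in which the step of $v$ is taken. A corresponding male test step is taken in at least $z_v$ rounds. A corresponding female test step is not taken in at least $T-z_v$ rounds.

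For (b), in round $t$ take the step of $v$ and all corresponding test steps exactly when $t\le z_v$. By regularity, $j(v)>j(v')$ implies $z_v\ge z_{v'}$. The taken steps thus form a prefix of each block, and each round is a state. The bounds follow from Lemma 1. ∎

Suppose the types in $S$ are distinct and have sum $\sigma$, and let $0<\nu<|S|$ be an integer. The *check* $(S,\nu)$ consists of two tests on $S$: a male test with $C=\sigma-\nu$ and a female test with $C=|S|T-\sigma+\nu$. If $z$ is regular and exactly $\nu$ variables of $S$ are low, both loads equal 1.

The check is *monochromatic* if its variables are all high or all low. In that case the male load, respectively the female load, is at least
$$\frac{\sigma}{\sigma-\nu},\qquad\text{respectively}\qquad\frac{|S|q-\sigma}{|S|T-\sigma+\nu}.\tag{2}$$
For a regular assignment, the loads never exceed these values. The gap between "exactly $\nu$" and "not all equal" is familiar from promise constraint satisfaction [Brakensiek and Guruswami, 2021].

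*Proof of Theorem 1.* We reduce from 3-SAT. Let $H$ be the graph on the types in which $i\ne j$ are adjacent when $|i+j-q|\le2$. A *link* is a check with $\nu=1$ on two variables of adjacent types. By (2), a monochromatic link has a load of at least $(T+3)/(T+2)$.

The graph $H$ contains the spanning path $T,1,T-1,2,\dots$ and the triangle on $\lceil T/2\rceil-1,\lceil T/2\rceil,\lceil T/2\rceil+1$. Any two types are therefore joined by nonempty walks of both parities and of length $O(T)$.

Represent each Boolean variable by a variable of type 1, where low means true. For each clause, create three variables of types 1, 2 and 3, one per literal. Join each of them to its Boolean variable by a path of links through new variables. The path has even length for a positive literal and odd length for a negative one. Add a male test with $C=5$ on the three variables. Its load is at least $6/5\ge(T+3)/(T+2)$ if all three are high.

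A satisfying truth assignment gives a regular assignment with all loads at most 1, so $\mathrm{OPT}_T\le(1+\delta)K$. Conversely, suppose $\mathrm{OPT}_T<K(T+3)/(T+2)$. By Lemma 2(a), there is an assignment in which no link is monochromatic and each clause has a low variable. The formula is then satisfiable. It suffices to take $\delta$ small. ∎

### The threshold $1+1/T$

If $\sigma=\nu q$, both ratios in (2) equal $q/T=1+1/T$. The proof of Theorem 2 uses only checks of this kind. Let $\mathcal J=\{1,\dots,T\}\setminus\{q/2\}$. Call a nonempty set $J\subseteq\mathcal J$ *tight* if its sum is a multiple $\nu_Jq$ of $q$. Then $0<\nu_J<|J|$. Each pair $\{j,q-j\}$ with $j\in\mathcal J$ is tight.

**Lemma 3.** *Let $T\ge10$. If $A\subseteq\mathcal J$ meets every pair $\{j,q-j\}$ with $j\in\mathcal J$, then $A$ contains a tight set.*

*Proof.* Let $h=\lfloor T/2\rfloor\ge5$, so that $q\in\{2h+1,2h+2\}$. Give each $j\in\{1,\dots,h\}$ a sign such that the signed number belongs to $A$ modulo $q$. We need a nonempty signed subsum that is zero modulo $q$. Reversing all signs preserves this property, so assume that 1 is positive.

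If some $j$ with $2\le j<h$ is positive and $j+1$ is negative, use $1+j-(j+1)$. Otherwise, for some $t\in\{1,\dots,h\}$, the numbers $2,\dots,t$ are negative and $t+1,\dots,h$ are positive.

- If $t=1$ or $t=h$, the numbers $2,\dots,h$ share a sign, and one of $2+(h-1)+h$ and $3+(h-1)+h$ equals $q$.
- If $t=2$, one of $1-2+3+(h-1)+h$ and $3+(h-1)+h$ equals $q$.
- If $t=3$, use $-2-3+5$.
- If $4\le t<h$, use $-2-(t-1)+(t+1)$. ∎

We also need some analysis of Boolean functions. Let $\mu_j$ be the distribution on $\{0,1\}^Q$ whose coordinates are independent and equal 1 with probability $j/q$. A pair $(\xi,\xi')$ is *$\beta$-correlated* if $\xi\sim\mu_j$ and each coordinate of $\xi'$, independently, is copied from $\xi$ with probability $\beta$ and resampled otherwise.

For $0<\eta<1$, let $\mathsf Nf(\xi)=\mathbb E[f(\xi')\mid\xi]$, where the pair is $(1-\eta)$-correlated. The *influence* $\mathrm{Inf}_i(f)$ is the expected variance of $f$ in coordinate $i$ when the other coordinates are fixed. It is convex in $f$. For $f$ with values in $[0,1]$, the Fourier expansion gives
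$$\sum_i\mathrm{Inf}_i(\mathsf Nf)\le\max_{k\ge1}k(1-\eta)^{2k}\le1/\eta.\tag{3}$$

Let $X,Y$ be jointly Gaussian standard variables with correlation $1-\eta$, and let $\Phi$ be their distribution function. Put $\Gamma(a,b)=\Pr[X\le\Phi^{-1}(a),\ Y\ge\Phi^{-1}(1-b)]$. We use the following special case of Theorem 1.14 of Mossel [2010].

**(F4)** For all $T$, $\eta$ and $\varepsilon'>0$, there is $\tau>0$, independent of $Q$ and $j$, with the following property. If $f,g:\{0,1\}^Q\to[0,1]$ have all influences at most $\tau$ under $\mu_j$, and $(\xi,\xi')$ is $(1-\eta)$-correlated, then $\mathbb E[f(\xi)g(\xi')]\ge\Gamma(\mathbb Ef,\mathbb Eg)-\varepsilon'$.

Let $\gamma=1/(2T)$. There is $c\in(0,1]$, depending only on $T$, such that
$$\Gamma(a,b)\ge c\sqrt\eta\qquad\text{whenever }a\in[\gamma,1-\gamma]\text{ and }a+b\ge1.\tag{4}$$
To see this, put $s=\Phi^{-1}(a)$, so that $\Gamma(a,b)\ge\Pr[X\le s\le Y]$. Write $Y=(1-\eta)X+\sqrt{2\eta-\eta^2}\,Z$, with $Z$ standard Gaussian and independent of $X$. The event holds if $X\in[s-\sqrt\eta,s]$ and $Z\ge|s|+2$. Since $|s|$ is bounded in terms of $T$, (4) follows.

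*Proof of Theorem 2.* The reduction uses two kinds of checks. The first adapts the noise test of Khot et al. [2007]. In a game of small value, it makes the assignment locally almost constant on each type. The second kind then catches such an assignment by Lemma 3.

Fix a small rational $\eta>0$. Take $\tau$ from (F4) with $\varepsilon'=c\sqrt\eta/2$, and choose $0<\zeta<\min\{\eta,\ \eta\tau^2/(8T)\}$. Given a unique game, create a variable $(u',j,\xi)$ of type $j$ for all $u'\in U'$, $j\in\mathcal J$ and $\xi\in\{0,1\}^Q$. Write $(\xi\circ\pi)_i=\xi_{\pi(i)}$, and let $\bar\xi$ be the complement of $\xi$.

To draw a random check, choose $u\in U$ uniformly. Choose independent uniform edges $e_1=(u,u_1)$ and $e_2=(u,u_2)$ at $u$. Then do one of the following, each with probability $1/2$.

**(A)** Choose $j\in\mathcal J$ uniformly, and a $(1-\eta)^3$-correlated pair $(\xi,\xi')$ under $\mu_j$. Output the check with $\nu=1$ on
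$$(u_1,\ j,\ \xi\circ\pi_{e_1})\quad\text{and}\quad(u_2,\ q-j,\ \bar\xi'\circ\pi_{e_2}).$$

**(B)** Choose a tight set $J$ uniformly. Lay arcs of lengths $j\in J$ end to end around the cycle $\mathbb Z_q$, so that every point is covered exactly $\nu_J$ times. For each coordinate $i$, independently choose a uniform point of $\mathbb Z_q$, and let $\xi^j_i$ indicate whether it lies in the arc of $j$. Thus $\xi^j\sim\mu_j$. Output the check with $\nu=\nu_J$ on the variables $(u_1,j,\xi^j)$, $j\in J$.

All probabilities have a common denominator $M$ of polynomial size. We represent the distribution by a list of $M$ checks, with repetitions.

*Completeness.* Suppose a labelling satisfies at least a fraction $1-\zeta$ of the edges. Take the regular assignment in which $(u',j,\xi)$ is low exactly when $\xi_{\mathrm{lab}(u')}=1$. Every check (B) has exactly $\nu_J$ low variables. A check (A) has exactly one low variable if both edges are satisfied and $\xi,\xi'$ agree at $\mathrm{lab}(u)$. The fraction of checks with a wrong number of low variables is therefore at most $(2\zeta+3\eta)/2\le3\eta$.

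*Soundness.* Suppose the game has value at most $\zeta$. We show that every assignment makes at least a fraction $c'\sqrt\eta$ of the checks monochromatic, where $c'=2^{-T-3}c$.

Let $f_{u',j}(\xi)$ be 1 if $(u',j,\xi)$ is low, and 0 otherwise. Averaging over the edges at $u$, put
$$g_{u,j}(\xi)=\mathbb E_{e=(u,u')}\,f_{u',j}(\xi\circ\pi_e).$$
For functions with index $j$, means, noise and influences refer to $\mu_j$. Call $u$ *marked* if $\mathrm{Inf}_i(\mathsf Ng_{u,j})>\tau$ for some $i$ and $j$.

We claim that at most half of $U$ is marked. Label each marked $u$ by such an index $i$. By convexity, at least a fraction $\tau/2$ of its edges $e=(u,u')$ satisfy $\mathrm{Inf}_{\pi_e^{-1}(i)}(\mathsf Nf_{u',j})\ge\tau/2$. Label each $u'$ uniformly among the coordinates that have influence at least $\tau/2$ in some $\mathsf Nf_{u',j}$. By (3) there are at most $2T/(\eta\tau)$ of them. Label the remaining vertices arbitrarily. If more than half of $U$ were marked, the expected fraction of satisfied edges would be at least $\eta\tau^2/(8T)>\zeta$. This proves the claim.

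Now fix an unmarked $u$ and put $a_j=\mathbb Eg_{u,j}$. Given $u$ and $j$, check (A) is monochromatic with probability
$$\mathbb E[G(\xi)G'(\xi')]+\mathbb E[(1-G(\xi))(1-G'(\xi'))].\tag{5}$$
Here $G=\mathsf Ng_{u,j}$ and $G'(\xi)=(\mathsf Ng_{u,q-j})(\bar\xi)$, and the pair $(\xi,\xi')$ is now $(1-\eta)$-correlated under $\mu_j$. We have split the noise of (A) into three successive stages, and used that complementation maps $\mu_j$ to $\mu_{q-j}$. Under $\mu_j$, the functions $G$ and $G'$ have means $a_j$ and $a_{q-j}$, and influences at most $\tau$. There are three cases.

1. Some $a_j$ lies in $[\gamma,1-\gamma]$. In one of the two terms of (5), the two means sum to at least 1. By (F4) and (4), that term is at least $c\sqrt\eta/2$.
2. For some $j$, both $a_j$ and $a_{q-j}$ exceed $1-\gamma$. Both variables of check (A) for this $j$ are then low with probability at least $1-2\gamma\ge1/2$.
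3. Otherwise, the set $\{j:a_j<\gamma\}$ meets every pair $\{j,q-j\}$. By Lemma 3 it contains a tight set $J$. All variables of check (B) for this $J$ are high with probability at least $1-T\gamma=1/2$.

Each particular choice of (A) and $j$, or of (B) and $J$, has probability at least $2^{-T-1}$. Given an unmarked $u$, the check is thus monochromatic with probability at least $2^{-T-2}c\sqrt\eta$. Since at least half of $U$ is unmarked, the soundness bound follows.

*Weights of the GGI.* Apply Lemma 2 to the $2M$ tests, and use $\mathrm{Top}_k$ with $k=\lceil c'\sqrt\eta\,M\rceil$. If the game has value at most $\zeta$, every schedule has $k$ witnesses with $D\ge(1+1/T)K$. Hence
$$\mathrm{OPT}_T\ge(1+1/T)\,kK.$$
If the game has value at least $1-\zeta$, there is a regular assignment in which at most $6\eta M$ loads exceed 1 and none exceeds 2. Hence
$$\mathrm{OPT}_T\le(1+\delta)kK+6\eta MK\le\big(1+\delta+6\sqrt\eta/c'\big)\,kK.$$
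The constant $c'$ depends only on $T$, so taking $\delta$ and $\eta$ small proves the theorem. ∎

### Changing preferences

*Proof of Theorem 3.* We use the following consequence of the Max-Cut theorem of Khot et al. [2007] and Mossel et al. [2010]. For every constant $B$, given a multigraph and an integer $k\ge1$, it is UG-hard to distinguish between two cases: some bipartition leaves at most $k/B$ edges uncut, or every bipartition leaves at least $k$ edges uncut.

Replace each edge by a path of three edges. This preserves the minimum number of uncut edges. The original vertices, the first inner vertices and the second inner vertices form three classes, and no edge lies inside a class.

For $t=1,2,3$, the blueprint of round $t$ has a block of length 1 for each vertex $v$ of class $t$. For each edge $e$ at $v$, it has two more blocks of length 1:

- one contains a man $m_e$ with penalty $K$, and its step is required by the step of $v$;
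- the other contains a woman $w_e$ with penalty $K$, and its step requires the step of $v$.

Apply Lemma 1 to each round, ordering the blocks as in Lemma 2. Each edge $e$ occurs in two rounds, and $m_e$ and $w_e$ denote the same persons in both. All other agents of different rounds are distinct. In each round, including rounds $4,\dots,T$, the agents not used in that round form couples who rank each other first. They are appended to the other lists. Let $n_0$ be the largest of its three values, and take $K\ge Tn_0/\delta$.

Given a schedule, let $z_v\in\{0,1\}$ indicate whether the step of $v$ is taken. For each edge $e=vv'$,
$$D(m_e)\ge K(z_v+z_{v'}),\qquad D(w_e)\ge K(2-z_v-z_{v'}).$$
Conversely, every bipartition $z$ gives a schedule that attains these bounds up to an additive $\delta K$, with $D\le\delta K$ for all other agents. The optimal value of $\mathrm{Top}_k$ is thus at most $(1+\delta+1/B)kK$ in the first case, and at least $2kK$ in the second. It suffices to take $\delta$ small and $B$ large. ∎

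## 4 A $(1+1/T)$-approximation Algorithm

The following algorithm matches the bound of Theorem 2. For $T=1$ it is the algorithm of Gilbert and Spanjaard.

**Scheduling Algorithm**

1. Compute a fractional solution $y$ of value $\mathrm{LP}$.
2. For $t=1,\dots,T$, output $\mathbf x_t=\mathbf x\big(y,\frac t{T+1}\big)$.

**Example 2.** In Example 1 the rotation poset is a chain of two elements, and the best lottery gives $y=(3/5,2/5)$. For $T=2$, the thresholds $1/3,2/3$ yield $\mathbf x^2,\mathbf x^0$. For $T=3$, the thresholds $1/4,1/2,3/4$ yield $\mathbf x^2,\mathbf x^1,\mathbf x^0$. Both schedules are optimal.

**Lemma 4.** *Let $\theta_1,\dots,\theta_T\in[0,1]$ and $\alpha\ge T$ satisfy, for all $s\in[0,1]$,*
$$|\{t:\theta_t\le s\}|\le\alpha s,\qquad|\{t:\theta_t>s\}|\le\alpha(1-s).\tag{6}$$
*For every fractional solution $y$, the schedule $\mathbf x_t=\mathbf x(y,\theta_t)$ has $D(a)\le\alpha\,\hat d(a,y)$ for every agent $a$.*

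*Proof.* By (6) with $s=y(\rho)$, rotation $\rho$ belongs to at most $\alpha y(\rho)$ of the $T$ closed sets, and is missing from at most $\alpha(1-y(\rho))$ of them. Sum the formulas of (F2) over the rounds. All coefficients are nonnegative, and the constant terms are counted $T\le\alpha$ times. ∎

If the multiset of thresholds is symmetric about $1/2$, the first inequality in (6) implies the second.

**Theorem 4.** *Let $T\ge1$.*

*(i) With fixed preferences, for every lottery over stable marriages there is a $T$-round schedule in which each agent's average disutility is at most $1+1/T$ times his or her expected disutility. The same schedule works for all disutility functions.*

*(ii) Scheduling Algorithm is a $(1+1/T)$-approximation for $T$-GGISM. With changing preferences there is a 2-approximation. Both run in time polynomial in the input size and $T$.*

*(iii) The factor in (i) is tight. For every $\varepsilon>0$, there is an egalitarian instance with $d(i)=i$ in which every lottery on at most $T$ stable marriages has value at least $(1+1/T-\varepsilon)\,\mathrm{LP}$.*

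*Proof.* The thresholds $t/(T+1)$ are symmetric about $1/2$, and at most $(T+1)s$ of them are at most $s$. Lemma 4 with $\alpha=T+1$ gives (i). By (1), the value of the computed schedule is at most $(T+1)\mathrm{LP}\le(1+1/T)\mathrm{OPT}_T$.

With changing preferences, use one fractional solution $y_t$ per round, and minimize the GGI of the summed fractional disutilities. This linear program is a relaxation. Round each $y_t$ at $1/2$. By Lemma 4 for one round, each disutility at most doubles. This proves (ii).

For (iii), define an instance $I(L,K)$ by Lemma 1, where $K$ is a multiple of $L!$. It has a single block of length $L$. For $1\le i\le L$, put $s_i=i/(L+1)$. On step $i$, give $m_i$ the penalty $K/(1-s_i)$ and give $w_i$ the penalty $K/s_i$. Under the uniform lottery on the levels $0,\dots,L$, each of these agents pays $K$ in expectation. Thus $\mathrm{LP}\le K+L+1$.

Consider any lottery, with random level $\ell$ and value $rK$. The disutilities of $w_i$ and $m_i$ show that
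$$\Pr[\ell<i]\le rs_i,\qquad\Pr[\ell\ge i]\le r(1-s_i).\tag{7}$$
The first inequality also holds for $i=0$, and the second for $i=L+1$. Take $L=T$. A lottery on at most $T$ marriages misses some level $i$, so
$$1=\Pr[\ell<i]+\Pr[\ell\ge i+1]\le r\,\frac T{T+1}.$$
Hence $r\ge1+1/T$, and (iii) follows for large $K$. ∎

### Unknown horizon

The thresholds above depend on $T$. If the process may stop at any time, one sequence must be good on all its prefixes. Preferences are fixed in the next result.

**Theorem 5.** *For every fractional solution $y$, there is an explicit infinite sequence of stable marriages whose first $T$ terms satisfy*
$$D(a)\le(T+\log_2T+3)\,\hat d(a,y)$$
*for all $T\ge1$ and all agents $a$. The term $\log_2T+3$ cannot be replaced by any function of $T$ that is $o(\log T)$.*

*Proof.* We use the van der Corput sequence, defined by $p_0=0$, $p_{2i}=p_i/2$ and $p_{2i+1}=(1+p_i)/2$. Let $A_k(s)=|\{i<k:p_i<s\}|$ and $E_k=1+\frac12\lceil\log_2k\rceil$. We first recall the classical estimate
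$$ks\le A_k(s)\le ks+E_k\qquad(0\le s\le1).\tag{8}$$
It is clear for $k=1$. For $k\ge2$, put $k_0=\lceil k/2\rceil$ and $k_1=\lfloor k/2\rfloor$. If $s\le1/2$, then $A_k(s)=A_{k_0}(2s)$, and $2sk_0-ks\in[0,\frac12]$. If $s>1/2$, then $A_k(s)=k_0+A_{k_1}(2s-1)$, and $k_0+(2s-1)k_1-ks\in[0,\frac12]$. Induction gives (8).

Use the thresholds $\theta_{2i+1}=(1-p_i)/2$ and $\theta_{2i+2}=(1+p_i)/2$. Among the first $2k$ of them, count those that are at most $s$. For $s<1/2$, the count is $k-A_k(1-2s)\le2ks$. For $s\ge1/2$, it is at most $2ks+E_k\le(2k+2E_k)s$. By symmetry, (6) holds with $\alpha=2k+2E_k$, and it still holds if the last threshold is dropped. With $k=\lceil T/2\rceil$ we have $\alpha\le T+\log_2T+3$, and Lemma 4 applies.

For the lower bound we use a theorem of Schmidt [1972]. There is $\kappa>0$ such that, for any $L\ge2$ points $p'_1,\dots,p'_L$ in $[0,1)$, some $T\le L$ and $s\in[0,1]$ satisfy
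$$\big|\,|\{t\le T:p'_t<s\}|-Ts\,\big|\ge\kappa\log L.$$
Take any sequence of stable marriages of $I(L,K)$, with levels $\ell_t$, and apply this theorem to $p'_t=\ell_t/(L+1)$. Let $rKT$ be the largest total disutility in the resulting prefix of length $T$.

Apply (7) to the uniform lottery on this prefix. It gives $r\ge1$ and $|\Pr[\ell<i]-s_i|\le r-1$ for $0\le i\le L+1$. Rounding $s$ up to the nearest $s_i$ leaves the count unchanged and changes $Ts$ by less than 1. Therefore $(r-1)T+1\ge\kappa\log L$, and some agent has
$$D(a)\ge(T+\kappa\log L-1)K.$$
The uniform lottery on all levels has $\hat d(a,y)\le K+L+1$ for every agent. Letting $K$ grow, any valid guarantee of the form $T+g(T)$ must satisfy $\max_{T\le L}g(T)\ge\kappa\log L-1$ for every $L\ge2$. This rules out $g(T)=o(\log T)$. ∎

## 5 The Problem with at Most Two Rounds

Theorems 1 and 3 need three rounds. With two rounds, reversing the order on one rotation poset makes every separable convex objective submodular. The same sign change turns bipartite vertex cover into a minimum cut problem.

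**Lemma 5.** *Let $T\le2$, with fixed or changing preferences. Given convex functions $\varphi_a$ that can be evaluated exactly in polynomial time, a schedule minimizing $\sum_a\varphi_a(D(a))$ can be found in polynomial time.*

*Proof.* Let $P_1,P_2$ be disjoint copies of the rotation posets of the two rounds. For $T=1$, take $P_2$ empty and let the second round contribute zero. Encode the closed sets $(R_1,R_2)$ by $Z=R_1\cup(P_2\setminus R_2)$. The sets $Z$ are the closed sets of the disjoint union of $P_1$ and the reverse of $P_2$. We show that the objective is submodular on this family.

Fix $Z,Z'$ and an agent $a$. Let $f,f'$ be the agent's disutilities in round 1 under $Z,Z'$, and let $g,g'$ be those in round 2. Closed sets meet the agent's chain in nested prefixes. By (F2), the totals under $Z\cup Z'$ and $Z\cap Z'$ are therefore, in some order,
$$\max(f,f')+\min(g,g')\quad\text{and}\quad\min(f,f')+\max(g,g').$$
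These two numbers have the same sum as $f+g$ and $f'+g'$. They are at least as close together, because
$$\big||f-f'|-|g-g'|\big|\le|(f+g)-(f'+g')|.$$
Convexity gives the submodular inequality for $\varphi_a$, and we sum over the agents. A submodular function can be minimized over the closed sets of a poset in polynomial time [Grötschel et al., 1988, Chapter 10]. ∎

We combine this lemma with the proxy costs used in ordered optimization [Byrka et al., 2018; Aouad and Segev, 2019; Chakrabarty and Swamy, 2019]. For $T=1$, the next theorem is a direct application of that technique.

**Theorem 6.** *Let $T\le2$, with fixed or changing preferences. For every $k$, the criterion $\mathrm{Top}_k$ can be minimized exactly in polynomial time. For arbitrary GGI weights, $T$-GGISM has a PTAS.*

*Proof.* For every real $s$,
$$\mathrm{Top}_k(\mathbf D)\le ks+\sum_a(D(a)-s)^+,$$
with equality at $s=D^\downarrow_k$. A total disutility takes one of at most $n^2$ values. Trying each of them as $s$ and applying Lemma 5 proves the first claim.

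Put $\lambda_{N+1}=0$, so that $\mathrm{GGI}_\lambda=\sum_k(\lambda_k-\lambda_{k+1})\mathrm{Top}_k$. For any vector $\mathbf s$, the function
$$F_{\mathbf s}(\mathbf D)=\sum_k(\lambda_k-\lambda_{k+1})\Big(ks_k+\sum_a(D(a)-s_k)^+\Big)$$
is an upper bound on the GGI, and Lemma 5 minimizes it.

Fix a rational $0<\varepsilon\le1$. Let $\mathbf D^*$ be an optimal vector, sorted in nonincreasing order, and guess $\Delta=D^*_1$. If $\Delta=0$, use $\mathbf s=0$. Otherwise, consider the grid of values $\Delta(1+\varepsilon)^{-i}$ for $0\le i\le\lceil\log_{1+\varepsilon}(N/\varepsilon)\rceil$. Group the indices $k$ by the value of $\lfloor\log_{1+\varepsilon}k\rfloor$.

Enumerate the nonincreasing vectors $\mathbf s$ that take values in the grid and are constant on each group. The numbers of grid values and of groups are both $O(\varepsilon^{-1}\log(N/\varepsilon))$, so there are $(N/\varepsilon)^{O(1/\varepsilon)}$ such vectors. Minimize each $F_{\mathbf s}$ and return the schedule with the smallest GGI.

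Let $k'$ be the first index in the group of $k$, so that $k'\le k\le(1+\varepsilon)k'$. In one enumerated vector, each $s_k$ is $D^*_{k'}$ rounded up to the grid. Then $s_k\le(1+\varepsilon)D^*_{k'}+\varepsilon\Delta/N$, and
$$ks_k+\sum_i(D^*_i-s_k)^+\le(1+\varepsilon)^2k'D^*_{k'}+\varepsilon\Delta+\mathrm{Top}_{k'}(\mathbf D^*)-k'D^*_{k'}\le(1+4\varepsilon)\,\mathrm{Top}_k(\mathbf D^*).$$
Thus $F_{\mathbf s}(\mathbf D^*)\le(1+4\varepsilon)\mathrm{OPT}_T$, and the returned schedule has at most this value. ∎

**Remark.** For $T=3$ and the egalitarian criterion with fixed preferences, the bound $6/5$ of Theorem 1 is attained in polynomial time.

In an optimal schedule, replace $R_t$ by the set of rotations used in at least $4-t$ rounds. These sets are closed and nested, and by (F2) the totals are unchanged. Let $f_1\le f_2\le f_3$ be an agent's disutilities, taken in round order for a man and in reverse order for a woman. With $C=\mathrm{OPT}_3$, they satisfy
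$$f_1+2f_2\le C,\qquad2f_1+f_3\le C,\qquad f_2+f_3\le C.$$
Each inequality is monotone in the agent's positions along two chains. It is therefore a conjunction of 2-clauses in the variables "$\rho\in R_t$", and so is closedness. Try the at most $n^3$ possible values of $C$ in increasing order, and solve the resulting 2-SAT instances. Adding the three inequalities with coefficients $1/5$, $2/5$ and $3/5$ shows that every solution has $f_1+f_2+f_3\le6C/5$.

## 6 Conclusion

With fixed preferences, a schedule of $T$ stable marriages can match any lottery within a factor $1+1/T$ for every agent, and no smaller factor is possible. For $T\ge10$, it is UG-hard to approximate the best schedule within any smaller constant. One and two rounds admit an approximation scheme, whereas no fixed $T\ge3$ does unless P = NP.

We have not determined the best ratio for general weights and fixed preferences when $3\le T\le9$. Unless P = NP, it lies between $1+1/(T+2)$ and $1+1/T$. Another open question is the approximability of the best lottery on $T$ stable marriages when its probabilities can be chosen freely. Theorem 4 gives the ratio $1+1/T$ for that problem too, but our reductions rely on rounds of equal length.
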